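# Approximate equivalence under the LPV to LFR transformation: sharp error bounds and their dependence on the model order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alkhoury, Petreczky and Mercère proved that input-output equivalent discrete-time Affine Linear Parameter-Varying (ALPV) models yield Linear Fractional Representations (LFRs) which agree for operator-valued uncertainty. We extend this theorem to models which agree only up to an error $\varepsilon$ in worst-case $l_2$ gain. $(i)$ For every compact scheduling set which is not contained in a hyperplane, we find exactly the uncertainty radii for which the LFR error is at most an order-independent constant times $\varepsilon$, and we find the best constant. We then take the scheduling set to be a cube, and assume that the LFRs are stable and their difference is bounded on the unit uncertainty ball. In this setting, $(ii)$ we find the optimal order-independent Hölder exponent when all blocks have the same radius. Finally, $(iii)$ if the delay block has radius $1$, the other blocks have radius $\rho<1$, the total LFR dimension is at most $n$ and $\varepsilon=n^{-a}$, then the worst-case LFR error converges as $n\to\infty$. The limit is $\rho$ for $0<a<1/2$, and $\rho^{\lceil a\rceil+1}$ for non-integer $a>1/2$.

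## I. INTRODUCTION

Linear Fractional Representations (LFRs) are a standard input to robust and gain-scheduled controller synthesis. They are often obtained in two steps: an Affine Linear Parameter-Varying (ALPV) model is identified from data, and its delay and scheduling variables are then collected in a block $\Delta$. The data only involve blocks $\Delta$ generated by scheduling signals. Small-gain methods, however, allow $\Delta$ to contain arbitrary norm-bounded operators. One therefore needs to know how much the first type of behavior reveals about the second.

For exact models, the answer is the main theorem of Alkhoury, Petreczky and Mercère [1]. When the transformation uses full rank factorizations, it preserves minimality, isomorphism and input-output equivalence. Models identified from finite noisy data are only approximately equivalent, and the theorem does not apply to them. In fact, two ALPV models with at most two states can be arbitrarily close while their LFRs are arbitrarily far apart (Example 1).

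In this paper, we replace the equivalence statement of [1] by sharp inequalities, of which it is the zero-error case. We show that a single number $\kappa$, determined by the scheduling set and the radii of the scheduling blocks, governs the problem. A linear error bound which is uniform in the order holds if and only if the radius of the delay block is at most $1/\kappa$, and its best constant is $\kappa$. The same threshold decides whether all minimal ALPV models with finite gain have well-posed LFRs.

We then go beyond the threshold, for scheduling in a cube and under an a priori bound on the LFR error. When all blocks share a radius less than $1$, we obtain the optimal Hölder exponent. When the delay has its physical radius $1$, the order matters. The term of degree $j$ in the scheduling operators can be amplified by a factor of order $\sqrt n$ for $j=1$, and $n^{j-1}$ for $j\ge2$, and by no more.

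**Related work** The closest result after [1] is [2], which extends the preservation of minimality and exact equivalence to functionally affine models. It gives no error bound, and Corollary 1 below supplies one. In [4], stability of minimal LPV realizations is deduced from their input-output maps, and in [5] frozen-equivalent models are compared. Both papers concern scheduling signals only. The gap between real time-varying gains and norm-bounded operators was raised for stability margins by Megretski [6]. We are not aware of earlier sharp bounds for the distance between models. We use the realization theory of [3].

Several of our tools are borrowed. The storage function argument follows [7], in the stochastic form of [8]. Anticommuting matrices give extremal examples for static matrix convex sets in [9], and a constant of the same type as $\kappa$ controls norms of tensor powers in [10]. Probing a system with several sinusoids is classical [11]. So are Bernstein inequalities based on model space kernels [12], bounds by sums of Hankel singular values [13], and the use of delays to make perturbations causal [14].

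**Outline of the paper** Section II fixes the definitions and states the problem. Section III presents the results, and Section IV concludes. The proofs are in the Appendix.

## II. THE FORMAL SETUP: DISTANCES BETWEEN LFR AND ALPV MODELS

Throughout, $q\ge1$ is the number of scheduling variables, $l_2$ is the space of square summable real sequences on $\mathbb N$, and $\lambda$ is the unit delay. We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for $l_2$ norms and operator norms. Operators on $l_2$ act on vector signals coordinatewise.

### A. LFR models

An LFR $\mathcal M$ consists of real matrices $F=(F_{ij})$, $G=(G_i)$, $H=(H_j)$ and $D$, partitioned according to block sizes $n_0,\dots,n_q\ge0$. Its dimension is $\dim\mathcal M=\sum_i n_i$. For operators $\Lambda,\delta_1,\dots,\delta_q$ on $l_2$, put
$$\Delta=\operatorname{diag}[\Lambda I_{n_0},\delta_1I_{n_1},\dots,\delta_qI_{n_q}],\qquad \mathcal M\star\Delta=D+H\Delta(I-F\Delta)^{-1}G .$$
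We also write $\Delta=(\Lambda,\delta)$. Two LFRs are *formally input-output equivalent* if their star products have the same power series in the noncommuting variables $\Lambda,\delta_i$.

**Definition 1.** Let $r>0$ and $\rho=(\rho_1,\dots,\rho_q)$ with $\rho_i>0$. A block $\Delta$ is *admissible* if $\|\Lambda\|\le r$ and $\|\delta_i\|\le\rho_i$ for all $i$. The LFR $\mathcal M$ is *$(r,\rho)$-stable* if $I-F\Delta$ is invertible for all admissible $\Delta$. In that case, $\|\mathcal M\|_{r,\rho}$ is the supremum of $\|\mathcal M\star\Delta\|$ over these blocks.

A scalar $\rho$ means that all $\rho_i$ are equal to it. The case $r=\rho=\gamma$ is the $\gamma$-stability of [1]. The supremum is unchanged if one requires $\Lambda=r\lambda$ and causal $\delta_i$ (Lemma 1). Our lower bounds therefore do not depend on noncausal operators.

### B. Affine LPV models

We use the conventions $p_0=1$, $\delta_0=I$ and $\rho_0=1$. An ALPV model $\Sigma$ is a system
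$$\begin{bmatrix}x(t+1)\\y(t)\end{bmatrix}=\sum_{i=0}^qp_i(t)L_i\begin{bmatrix}x(t)\\u(t)\end{bmatrix},\qquad L_i=\begin{bmatrix}A_i&B_i\\C_i&D_i\end{bmatrix},\qquad x(0)=0 .$$
For a word $w=w_1\cdots w_k$ over $\{0,\dots,q\}$, write $A_w=A_{w_1}\cdots A_{w_k}$, and similarly for other indexed families. By [3], $\Sigma$ is minimal if and only if it is span-reachable and observable. That is, the ranges of the matrices $A_wB_i$ span the state space, and the kernels of the matrices $C_iA_w$ intersect trivially.

The *scheduling set* $\mathbb P\subset\mathbb R^q$ is assumed to be compact and not contained in an affine hyperplane. We denote by $\|\Sigma\|_{\mathbb P}\in[0,\infty]$ the supremum of the $l_2$ gain of $u\mapsto y$ over all $p\in\mathbb P^{\mathbb N}$.

### C. Transforming ALPVs to LFRs

Following [1], an LFR is an *LPV-LFR* if $F_{ij}=0$ for $i,j\ge1$. It is *calculated from* $\Sigma$ if
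$$L_0=\begin{bmatrix}F_{00}&G_0\\H_0&D\end{bmatrix},\qquad L_i=\begin{bmatrix}F_{0i}\\H_i\end{bmatrix}\begin{bmatrix}F_{i0}&G_i\end{bmatrix},\quad i\ge1 .$$
One speaks of *MR factorization* if $n_i=\operatorname{rank}L_i$ for $i\ge1$.

Put $A(\delta)=\sum_{i=0}^qA_i\otimes\delta_i$, and define $B(\delta),C(\delta),D(\delta)$ likewise. Eliminating the blocks $1,\dots,q$ shows that $I-F\Delta$ is invertible exactly when $I-A(\delta)\Lambda$ is, and then
$$\mathcal M\star\Delta=D(\delta)+C(\delta)\Lambda\,(I-A(\delta)\Lambda)^{-1}B(\delta).\tag{1}$$
The equations of $\Sigma$ correspond to the block $\Delta(p)$ in which $\Lambda=\lambda$ and $\delta_i$ is multiplication by $p_i$.

**Theorem 1** ([1]). *Under MR factorization, an ALPV is minimal if and only if its LFR is minimal. Two ALPVs are input-output equivalent if and only if their LFRs are formally input-output equivalent. They are isomorphic if and only if their LFRs are isomorphic.*

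From now on, $\mathcal M_1,\mathcal M_2$ are LPV-LFRs calculated, by any factorization, from $\Sigma_1,\Sigma_2$. Differences of models denote parallel connections, so $\mathcal M_1-\mathcal M_2$ is calculated from $\Sigma_1-\Sigma_2$.

### D. Discontinuity of the transformation: motivating example

**Example 1.** Let $q=1$, $\mathbb P=[-1,1]$, $Z=\operatorname{diag}[1,-1]$ and $X=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. For $0<\varepsilon<1$, consider
$$x(t+1)=\tfrac{1-\varepsilon^2}{2}\,(Z+p(t)X)\,x(t)+\varepsilon u(t),\qquad y=x .$$
Since $\|Z+pX\|\le\sqrt2$, this model is within $4\varepsilon$ of the zero model. Its LFR $\mathcal M$ is $(1,1)$-stable, because $\|A(\delta)\Lambda\|\le1-\varepsilon^2$.

Now let $\Lambda=Z$ and $\delta_1=ZX$ act on consecutive pairs of samples. Then $\Lambda A(\delta)=\frac{1-\varepsilon^2}2(Z\otimes Z+X\otimes X)$ has the eigenvalue $1-\varepsilon^2$. Hence $\|\mathcal M\|_{1,1}\ge1/\varepsilon$.

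### E. Problem formulation

The example leads to three questions.

1. For which radii does $\|\Sigma_1-\Sigma_2\|_{\mathbb P}$ bound $\|\mathcal M_1-\mathcal M_2\|_{r,\rho}$ up to a constant, and what is the best constant?
2. What remains true for larger radii if the LFR error is known to be bounded?
3. How does the answer depend on the model order when $r=1$?

## III. APPROXIMATE EQUIVALENCE OF ALPVS AND LPV-LFRS: SHARP BOUNDS

We begin with the constant which answers the first question.

**Definition 2.** Let
$$\kappa=\kappa(\mathbb P,\rho)=\max\Big\{\sum_{i=0}^q\rho_i|a_i|\ :\ a_i\in\mathbb R^{q+1},\ \Big|\sum_{i=0}^qp_ia_i\Big|\le1\ \text{ for all }p\in\mathbb P\Big\}.$$

This is a convex problem in the Gram matrix of the $a_i$. For the cube $\mathbb P=[-1,1]^q$,
$$\kappa=(1+\rho_1^2+\dots+\rho_q^2)^{1/2}.\tag{2}$$
Indeed, averaging over the vertices gives $\sum_i|a_i|^2\le1$, and all orthogonal families satisfying this inequality are feasible.

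**Theorem 2** (Order-independent error bound).

1. *If $r\kappa\le1$, then every LPV-LFR calculated from a minimal ALPV $\Sigma$ with $\|\Sigma\|_{\mathbb P}<\infty$ is $(r,\rho)$-stable.*
2. *If $r\kappa\le1$ and $\mathcal M_1,\mathcal M_2$ are $(r,\rho)$-stable, then*
$$\|\mathcal M_1-\mathcal M_2\|_{r,\rho}\le\kappa\,\|\Sigma_1-\Sigma_2\|_{\mathbb P}.\tag{3}$$
*The constant $\kappa$ is attained by models with $2^q$ inputs and outputs.*
3. *If $r\kappa>1$, then the conclusion of Part 1 fails, and (3) fails with any constant in place of $\kappa$. Both failures occur for single-input single-output (SISO) ALPVs with at most $2^q$ states.*

Every LFR is stable for small radii, and its star product on small blocks determines its power series. Hence (3) contains the statement of Theorem 1 that equivalent ALPVs have formally equivalent LFRs.

Theorem 2 also applies to the functionally affine models of [2]. There, $p_i$ is replaced by $\psi_i(v)$ with $v\in[-1,1]^d$, the functions $1,\psi_1,\dots,\psi_q$ are linearly independent, and $\psi$ is realized by an LFR $\Psi$ which is stable for contractive blocks. The star product of the model constructed in [2] is (1), with $\delta_i$ equal to the $i$th component of the star product of $\Psi$. Parts 1 and 2 therefore give the following.

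**Corollary 1.** *In this setting, let $\mathbb P=\psi([-1,1]^d)$, and let $\rho_i$ bound the $i$th component of $\Psi$ on contractive blocks. Consider two minimal functionally affine models with finite worst-case gains, whose difference has worst-case gain at most $\varepsilon$. For $\|\Lambda\|\le1/\kappa$ and contractive scheduling blocks, their LFRs are well-posed and differ in norm by at most $\kappa\varepsilon$.*

**In the rest of this section, $\mathbb P=[-1,1]^q$.** To go beyond the threshold, we assume that
$$\mathcal M_1,\mathcal M_2\text{ are }(1,1)\text{-stable},\qquad\|\mathcal M_1-\mathcal M_2\|_{1,1}\le1,\qquad\|\Sigma_1-\Sigma_2\|_{\mathbb P}\le\varepsilon .\tag{4}$$
The bound $1$ is a normalization of the outputs.

First let all blocks have the same radius $\gamma$, as in [1]. By (2), the linear bound (3) holds exactly for $\gamma\le\gamma_q$, where $\gamma_q$ is the positive root of $\gamma^2(1+q\gamma^2)=1$. For instance, $\gamma_1\approx0.786$.

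**Theorem 3** (Optimal Hölder exponent). *Let $\gamma_q\le\gamma<1$ and $\theta=\log\gamma/\log\gamma_q$. Under (4),*
$$\|\mathcal M_1-\mathcal M_2\|_{\gamma,\gamma}\le\gamma^{-1}\varepsilon^{\theta}.$$
*No bound $C\varepsilon^{\theta'}$ with $\theta'>\theta$ holds uniformly in the numbers of states, inputs and outputs.*

A radius $r<1$ discounts the past. We now turn to the undiscounted case $r=1$. For a $(1,1)$-stable LPV-LFR, expand
$$\mathcal M\star(\Lambda,s\delta)=\sum_{j\ge0}s^jf_j(\Lambda,\delta).$$
Let $\|f_j\|_{1,1}$ be the supremum of $\|f_j(\Delta)\|$ over contractive blocks, and let $\|f_j\|_{\mathbb P}$ be the supremum over the blocks $\Delta(p)$, $p\in\mathbb P^{\mathbb N}$. Put
$$\nu_0=0,\qquad\nu_1=\tfrac12,\qquad\nu_j=j-1\quad(j\ge2).$$

**Theorem 4** (Amplification in each degree). *Let $j\ge1$.*

1. *If $\mathcal M$ is a $(1,1)$-stable LPV-LFR with $\dim\mathcal M\le n$, then $\|f_j\|_{1,1}\le(2\pi qj)^j\,n^{\nu_j}\|f_j\|_{\mathbb P}$.*
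2. *There is $c_j>0$ with the following property. For all large $n$, some $(1,1)$-stable SISO LPV-LFR of dimension at most $n$ has star product equal to $f_j$ and satisfies $\|f_j\|_{1,1}\ge c_jn^{\nu_j}\|f_j\|_{\mathbb P}$, with $f_j\ne0$.*

Fix $0<\rho<1$. Let $\Omega(n,\varepsilon)$ be the supremum of $\|\mathcal M_1-\mathcal M_2\|_{1,\rho}$ over all pairs which satisfy (4) and $\dim\mathcal M_1+\dim\mathcal M_2\le n$. The next theorem answers the third question.

**Theorem 5** (Error bound for the undiscounted delay). *Let $k\ge0$ be an integer.*

1. *For $0<\varepsilon\le1/2$ and $m=k+\lceil\log_2(1/\varepsilon)\rceil$,*
$$\Omega(n,\varepsilon)\le\rho^{k+1}+6\,(35qm)^k\,n^{\nu_k}\,\varepsilon .$$
2. *If $\nu_k<a<\nu_{k+1}$, then*
$$\lim_{n\to\infty}\Omega(n,n^{-a})=\rho^{k+1}.$$
*The limit is the same if only SISO models are allowed.*

By Part 1, $\Omega(n,\varepsilon)\to0$ as $\varepsilon\to0$ for each fixed $n$. By Part 2, no accuracy of the form $n^{-a}$ makes the LFR error vanish as the order grows. The limiting error is a staircase function of $a$, which drops by the factor $\rho$ at $a=\frac12,1,2,3,\dots$

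## IV. CONCLUSION

We have extended the preservation of input-output equivalence under the ALPV to LFR transformation to approximate equivalence. The region in which a linear order-independent bound holds, and its best constant, were determined for general compact scheduling sets. For the cube, under an a priori bound, we also obtained the optimal Hölder exponent for equal radii and the sharp dependence on the order for the undiscounted delay. The behavior exactly at the jumps of the staircase, and the continuous-time case, remain open.

## APPENDIX: PROOFS

**Lemma 1.** *Let $\mathcal M$ be $(r,\rho)$-stable.*

*(a) Stability and $\|\mathcal M\|_{r,\rho}$ are unchanged if blocks on all separable real or complex Hilbert spaces are admitted. The series $D+\sum_kH\Delta(F\Delta)^kG$ converges uniformly over admissible blocks.*

*(b) The supremum $\|\mathcal M\|_{r,\rho}$ may be taken over complex matrices with $\Lambda/r$ unitary.*

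*(c) It may also be taken over $\Lambda=r\lambda$ and causal $\delta_i$.*

*Proof.* (a) A complex Hilbert space is also a real one, and a separable real space tensored with $l_2$ is isomorphic to $l_2$. These operations, and complexification, preserve norms and invertibility. The block $s\Delta$ is admissible for complex $|s|\le1$, so $F\Delta$ has spectral radius less than $1$. Apply this to a direct sum of blocks $\Delta_k$ which maximize $\|(F\Delta)^k\|$ within a factor $2$. It follows that $\sup_\Delta\|(F\Delta)^k\|$ decays exponentially.

(b) By (a), it suffices to treat a polynomial $f$, and we may rescale to $r=1$. Given an input $u$, apply all words of length at most $\deg f$ to its coordinates. Compressing the operators to the span of these vectors does not change $f(\Delta)u$, so matrices suffice. Write $\Lambda=U\operatorname{diag}(t_i)V$ with $U,V$ unitary and $0\le t_i\le1$. Since $\langle y,f(\Delta)u\rangle$ is a polynomial in the $t_i$, the maximum principle allows us to take $|t_i|=1$.

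(c) After a small perturbation, the eigenvalues of $\Lambda$ in (b) are distinct non-real $T$th roots of unity for some $T$, no two of them conjugate. Viewed as a real operator, $\Lambda$ is then an orthogonal summand of the cyclic shift on $\mathbb R^T$. Extend each $\delta_i$ by zero to $\mathbb R^T$. Let $\hat\delta_i$ apply this matrix to consecutive groups of $T$ samples and delay the result by $T$. This operator is causal and has the same norm as $\delta_i$. On $T$-periodic signals, after a finite transient, $\lambda$ acts as the cyclic shift and $\hat\delta_i$ acts as $\delta_i$. Long truncations of periodic inputs give $\|f(\lambda,\hat\delta)\|\ge\|f(\Lambda,\delta)\|$. ∎

**Lemma 2.** *The maximum in Definition 2 is attained, and every maximizer has all $a_i\ne0$. There are numbers $s_i>0$ and a finitely supported probability measure on $\mathbb P$ such that, with $\bar p=(1,p_1,\dots,p_q)^\top$,*
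$$\mathbf E\,\bar p\bar p^\top\succeq S:=\operatorname{diag}[s_0,\dots,s_q],\qquad\sum_{i=0}^q\rho_i^2/s_i=\kappa^2 .$$

*Proof.* The number $\kappa$ is the maximum of $\sum_i\rho_i\sqrt{Q_{ii}}$ over
$$\mathcal Q=\{Q\succeq0:\bar p^\top Q\bar p\le1\text{ for all }p\in\mathbb P\}.$$
This convex set is compact because the vectors $\bar p$ span $\mathbb R^{q+1}$. It contains $cI$ for some $c>0$. Let $Q^*$ be a maximizer. If $Q^*_{ii}=0$, then passing to $(1-t)Q^*+tcI$ would gain order $\sqrt t$ and lose at most order $t$. Thus $Q_{ii}^*>0$.

Put $s_i=\rho_i/(\kappa\sqrt{Q^*_{ii}})$. Then $\sum_i\rho_i^2/s_i=\kappa^2$, and first-order optimality gives $\operatorname{tr}(SQ)\le1$ on $\mathcal Q$.

Suppose that $S$ is outside the closed convex set $\operatorname{conv}\{\bar p\bar p^\top\}-\{N:N\succeq0\}$. A separating functional is a nonzero $Q\succeq0$ with $\operatorname{tr}(SQ)>\max_p\bar p^\top Q\bar p>0$. Normalizing this maximum to $1$ gives a contradiction. ∎

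### Proof of Theorem 2

**A dissipation inequality.** Let $\|\Sigma\|_{\mathbb P}<\varepsilon<\infty$. Draw $p(0),p(1),\dots$ independently from the measure of Lemma 2. For an initial state $x$, put
$$V_T(x)=\sup_u\ \mathbf E\sum_{t<T}\big(|y(t)|^2-\varepsilon^2|u(t)|^2\big),$$
where $u(t)$ is a function of $p(0),\dots,p(t-1)$. The objective is a quadratic form in finitely many variables, and it is negative definite in $u$ when $x=0$. Hence $V_T$ is a finite quadratic form. It is nonnegative and nondecreasing in $T$, since one may append a zero input.

For any positive semidefinite form $Q$ and vectors $v_i$, Lemma 2 gives $\mathbf E\,Q(\sum_ip_iv_i)\ge\sum_is_iQ(v_i)$. Conditioning on $p(0)$, we obtain for all vectors $x,u$
$$V_{T+1}(x)+\varepsilon^2|u|^2\ge\sum_is_i\big(V_T(A_ix+B_iu)+|C_ix+D_iu|^2\big).$$
Let $V=\lim_TV_T$. The set $\mathcal W=\{x:V(x)<\infty\}$ is a subspace on which $V$ is a quadratic form. Since $s_i>0$, the last inequality shows that $\mathcal W$ contains the range of every $B_i$ and is invariant under every $A_i$. For $x\in\mathcal W$,
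$$\sum_is_i\big(V(A_ix+B_iu)+|C_ix+D_iu|^2\big)\le V(x)+\varepsilon^2|u|^2 .\tag{5}$$

**1)** By span-reachability, $\mathcal W$ is the whole state space. Iterating (5) with $u=0$ gives $\sum_{w,i}s_ws_i|C_iA_wx|^2\le V(x)$. By observability, $|x|^2$ is bounded by a constant times a fixed finite part of this sum. Applying that bound to $A_wx$ yields $\sum_ws_w|A_wx|^2<\infty$ for every $x$. Therefore $\alpha_k=\sum_{|w|=k}s_w\|A_w\|^2$ tends to zero. For admissible $\Delta$, the Cauchy–Schwarz inequality gives
$$\|(A(\delta)\Lambda)^k\|\le r^k\sum_{|w|=k}\rho_w\|A_w\|\le(r\kappa)^k\sqrt{\alpha_k}.$$
This is less than $1$ for large $k$, so $I-A(\delta)\Lambda$ is invertible.

**2)** Take $\Sigma=\Sigma_1-\Sigma_2$, which we may assume has finite gain. Fix an admissible $\Delta$ and an $l_2$ input $u$. By (1), the output satisfies
$$(\xi,y)=\sum_i\delta_iL_i(\Lambda\xi,u),\qquad\xi=\sum_k(A(\delta)\Lambda)^kB(\delta)u .$$
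The series converges because $(s\Lambda,\delta)$ is admissible for complex $|s|\le1$. In particular, $\xi$ takes values in $\mathcal W$.

Put $\|\xi\|_V^2=\sum_tV(\xi(t))$ and $N(\xi,y)^2=\|\xi\|_V^2+\|y\|^2$. An operator acting coordinatewise increases these seminorms by at most the factor given by its norm. The triangle inequality, Lemma 2 and (5) give
$$\|\xi\|_V^2+\|y\|^2\le\kappa^2\sum_is_iN\big(L_i(\Lambda\xi,u)\big)^2\le\kappa^2\big(r^2\|\xi\|_V^2+\varepsilon^2\|u\|^2\big).$$
As $r\kappa\le1$, we get $\|y\|\le\kappa\varepsilon\|u\|$. Letting $\varepsilon$ decrease to $\|\Sigma\|_{\mathbb P}$ proves (3).

For sharpness, take $X,Z$ from Example 1. Put $\Gamma_k=Z^{\otimes k}\otimes X\otimes I_2^{\otimes(q-k-1)}$ for $0\le k<q$, and $\Gamma_q=Z^{\otimes q}$. These symmetric involutions anticommute. Hence $\Gamma(a)=\sum_ka^{(k)}\Gamma_k$ satisfies $\Gamma(a)^2=|a|^2I$ for $a\in\mathbb R^{q+1}$.

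Let $(a_i)$ be a maximizer in Definition 2, and set
$$U_i=\Gamma(a_i)/|a_i|,\qquad W(p)=\sum_ip_i\Gamma(a_i),\qquad\Lambda=rU_0,\qquad\delta_i=\rho_iU_0U_i .$$
Then $\|W(p)\|\le1$ on $\mathbb P$. Each $U_i\otimes U_i$ fixes $\operatorname{vec}(I)$. Hence
$$\Lambda W(\delta)=r\sum_i\rho_i|a_i|\,U_i\otimes U_i\quad\text{has the eigenvalue }r\kappa .\tag{6}$$
The static model $y=W(p)u$, compared with the zero model, therefore attains $\kappa$.

**3)** For $0<\tau\le1$, let $\Sigma_\tau$ be the model
$$x(t+1)=\frac{\tau}{r\kappa}W(p(t))x(t)+u(t),\qquad y=x .$$
Its gain is at most $(1-1/(r\kappa))^{-1}$. Since $\|W(\delta)\|\le\kappa$ for all admissible blocks, its LFR is $(r,\rho)$-stable when $\tau<1$. At the block used in (6), its star product has norm at least $r/(1-\tau)$. Some fixed input-output entry is therefore unbounded as $\tau\to1$. This rules out every constant in (3).

Now take a minimal ALPV realization of that entry for $\tau=1$. It has finite gain and at most $2^q$ states. By Theorem 1, the power series of its LFR at $(\tau\Lambda,\delta)$ equals $\tau$ times the unbounded entry above. By Lemma 1(a), this LFR is not $(r,\rho)$-stable. ∎

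The remaining examples are sums of cascades of stable filters in $\Lambda$ and operators $\delta_i$. In each cascade, any two $\delta_i$ with $i\ge1$ are separated by a filter which vanishes at $0$. Series and parallel connection therefore realizes them as $(1,1)$-stable LPV-LFRs. The dimension is the sum of the filter orders and the number of scalar $\delta_i$ channels.

### Proof of Theorem 3

For a contractive $\Delta$, the function $s\mapsto(\mathcal M_1-\mathcal M_2)\star(s\Delta)$ is analytic on the closed unit disc. Its norm is at most $1$ on $|s|=1$. By (2) and (3), it is at most $\varepsilon/\gamma_q$ on $|s|=\gamma_q$. Hadamard's three circles theorem bounds it on $|s|=\gamma$ by $(\varepsilon/\gamma_q)^\theta=\gamma^{-1}\varepsilon^\theta$.

For sharpness we use two published results.

- Haagerup [15]: in the regular representation of a free group, a linear combination of reduced words of length $k$ has norm at most $k+1$ times the Euclidean norm of its coefficients.
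- Collins and Male [16]: the norm of a fixed polynomial in independent Haar unitary matrices converges almost surely, as their size grows, to its norm in that representation.

Let $\mathcal S$ be the set of words of length $k$ with exactly $j$ nonzero letters. Since $\sum_j\binom kjq^j\gamma_q^{2(k+j)}=1$, we can choose $j$ with $|\mathcal S|\gamma_q^{2(k+j)}\ge1/(k+1)$. The two results provide unitary matrices $O_0,\dots,O_q$ such that
$$\Big\|\sum_{w\in\mathcal S}\pm O_w\Big\|\le(k+2)|\mathcal S|^{1/2}$$
for each of the finitely many choices of signs. Regard the $O_i$ as real orthogonal matrices, and define
$$\mathcal M\star\Delta=|\mathcal S|^{-1}\sum_{w\in\mathcal S}O_w\otimes\Lambda\delta_{w_1}\cdots\Lambda\delta_{w_k}.$$
Then $\|\mathcal M\|_{1,1}\le1$. Under scheduling, the output is a delayed input multiplied by $|\mathcal S|^{-1}\sum_wc_w(t)O_w$, with $c_w(t)\in[-1,1]$. By convexity, the gain is at most $\varepsilon_k=(k+2)^{3/2}\gamma_q^{k+j}$.

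On the other hand, take $\Lambda=\gamma O_0$, $\delta_i=\gamma O_0^\top O_i$ for $i\ge1$, and the input $\operatorname{vec}(I)$. This gives $\|\mathcal M\|_{\gamma,\gamma}\ge\gamma^{k+j}=\gamma_q^{\theta(k+j)}$. For $\theta'>\theta$, the ratio of this number to $\varepsilon_k^{\theta'}$ tends to infinity with $k$. ∎

### Proof of Theorem 4, Part 1

Stability implies that the eigenvalues of $A_0$ lie in the open unit disc. Put
$$R(z)=z(I-zA_0)^{-1},\qquad\mathbf c_i(z)=C_i+C_0R(z)A_i,\qquad\mathbf b_i(z)=B_i+A_iR(z)B_0 .$$
Expanding (1) writes $f_j$ as a sum of $q^j$ terms $f_{\mathbf i}$, where $\mathbf i\in\{1,\dots,q\}^j$. The term $f_{\mathbf i}$ has the kernel
$$K_i(z_0,z_1)=\begin{bmatrix}C_0R(z_0)&I\end{bmatrix}L_i\begin{bmatrix}R(z_1)B_0\\I\end{bmatrix}\qquad(j=1),$$
$$K_{\mathbf i}(z_0,\dots,z_j)=\mathbf c_{i_1}(z_0)R(z_1)A_{i_2}\cdots A_{i_{j-1}}R(z_{j-1})\mathbf b_{i_j}(z_j)\qquad(j\ge2).$$
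This means that $f_{\mathbf i}$ is obtained by replacing each monomial $z_0^{k_0}\cdots z_j^{k_j}$ by $\Lambda^{k_0}\delta_{i_1}\Lambda^{k_1}\cdots\delta_{i_j}\Lambda^{k_j}$.

Fix $\mathbf i$ and put $\beta=(2j)^j\|f_j\|_{\mathbb P}$. It suffices to prove, for contractive $\Delta$, that
$$\|f_{\mathbf i}(\Delta)\|\le\pi^{j-1}n^{\nu_j}\beta .\tag{7}$$
Integrals and $L^p$ norms below use normalized arc length on the unit circle.

**Step 1: probing by sinusoids.** Let $f_j[p^1,\dots,p^j]$ be the multilinear expression with $\Lambda=\lambda$ and the signal $p^l$ in the $l$th scheduling position. With independent random signs $\epsilon_l$,
$$\sum_\sigma f_j[p^{\sigma(1)},\dots,p^{\sigma(j)}]=\mathbf E\Big[\epsilon_1\cdots\epsilon_j\,f_j\Big(\Delta\big(\textstyle\sum_l\epsilon_lp^l\big)\Big)\Big],$$
where $\sigma$ ranges over permutations. For signals in the cube, this operator has norm at most $j^j\|f_j\|_{\mathbb P}$. Separating real and imaginary parts gives the bound $\beta$ for complex signals with entries of modulus at most $1$.

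Let $|z_l|=1$ and $\omega_l=z_l/z_{l-1}$. Let $p^l(t)$ equal $\omega_l^t$ in coordinate $i_l$ and zero elsewhere. The steady-state response to the input $z_j^{-t}u$ is $z_0^{-t}K^{\rm sym}u$, where
$$K^{\rm sym}=\sum_\sigma K_{i_{\sigma(1)}\cdots i_{\sigma(j)}}\big(z_0,\ z_0\omega_{\sigma(1)},\ \dots,\ z_0\omega_{\sigma(1)}\cdots\omega_{\sigma(j-1)},\ z_j\big).$$
All impulse responses are summable, so long truncations of this input give $\|K^{\rm sym}\|\le\beta$.

**Step 2: the case $j=1$.** Here $K^{\rm sym}=K_i$. By Lemma 1(b), we may take $\Lambda$ diagonal and unitary, with eigenvalues $\mu_a$. Let $y=(y_a)$ and $u=(u_b)$ be unit vectors, split according to its eigenbasis. Then
$$\langle y,f_i(\Delta)u\rangle=\sum_{a,b}(\delta_i)_{ab}\;y_a^*K_i(\mu_a,\mu_b)u_b .$$
The matrix $[y_a^*K_i(\mu_a,\mu_b)u_b]$ has Frobenius norm at most $\beta$ and rank at most $\operatorname{rank}L_i\le n$. Its trace norm is thus at most $\sqrt n\,\beta$, which proves (7). From now on, $j\ge2$.

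**Step 3: removing the symmetrization.** Fix $z_0,z_j$ and expand the interior factors $R$, which contain only positive powers. In the summand indexed by $\sigma$, each monomial is a power of $z_0$ times $\prod_l\omega_l^{\tau_l}$, with $\tau_{\sigma(1)}>\dots>\tau_{\sigma(j)}$. The exponent of $z_l$, $1\le l<j$, is $\tau_l-\tau_{l+1}$. These exponents are all positive only if $\sigma$ is the identity.

Let $\phi_1,\dots,\phi_{j-1}$ be analytic near the closed disc. Integrating $K^{\rm sym}$ against $\prod_{l=1}^{j-1}\bar z_l\phi_l(\bar z_l)$ annihilates all other permutations. We obtain
$$\big\|\mathbf c_{i_1}(z_0)\phi_1(A_0)A_{i_2}\cdots A_{i_{j-1}}\phi_{j-1}(A_0)\mathbf b_{i_j}(z_j)\big\|\le\beta\prod_l\|\phi_l\|_{L^1}.\tag{8}$$

**Step 4: test functions.** Let $\Theta$ be the Blaschke product whose zeros are the $n_0$ eigenvalues of $A_0$, counted with multiplicity. For $|\zeta|=1$, put
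$$k_\zeta(z)=\frac{1-\overline{\Theta(\bar\zeta)}\,\Theta(z)}{1-\zeta z}.$$
The singularity at $\bar\zeta$ is removable. By the Cayley–Hamilton theorem, $\Theta(A_0)=0$. Moreover, $k_\zeta$ is the reproducing kernel at $\bar\zeta$ of the $n_0$-dimensional space $H^2\ominus\Theta H^2$. Its squared norm is the sum of the squared moduli at $\bar\zeta$ of an orthonormal basis. Consequently,
$$k_\zeta^2(A_0)=(I-\zeta A_0)^{-2}=R'(\zeta),\qquad\int\|k_\zeta^2\|_{L^1}\,d\zeta=n_0\le n .\tag{9}$$

**Step 5: reduction to a trace norm.** We have $\sum_{k\ne0}e^{\mathrm ikt}/k=\mathrm i(\pi-t)$ in $L^2(0,2\pi)$. Comparing Fourier coefficients, and using $R(0)=0$, gives for $|z|=1$
$$R(z)=\int J(z,\zeta)R'(\zeta)\,d\zeta,\qquad J(z,\zeta)=\mathrm i\zeta\big(\pi-\arg(z/\zeta)\big),$$
where $\arg\in[0,2\pi)$. In particular, $|J|\le\pi$.

Take $\Lambda,y,u$ as in Step 2. Let $\hat C$ have the rows $y_a^*\mathbf c_{i_1}(\mu_a)$, and let $\hat B$ have the columns $\mathbf b_{i_j}(\mu_b)u_b$. Substitute the integral formula for each interior factor $R(\Lambda)$. The integrand of $\langle y,f_{\mathbf i}(\Delta)u\rangle$ is then the entrywise pairing of $\hat CR'(\zeta_1)A_{i_2}\cdots R'(\zeta_{j-1})\hat B$ with
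$$\delta_{i_1}J(\Lambda,\zeta_1)\delta_{i_2}\cdots J(\Lambda,\zeta_{j-1})\delta_{i_j}.$$
The latter matrix has norm at most $\pi^{j-1}$. Hence
$$|\langle y,f_{\mathbf i}(\Delta)u\rangle|\le\pi^{j-1}\int\|\hat CR'(\zeta_1)\tilde B\|_{\rm tr}\,d\zeta_1\cdots d\zeta_{j-1},\tag{10}$$
where $\tilde B=A_{i_2}R'(\zeta_2)\cdots A_{i_{j-1}}R'(\zeta_{j-1})\hat B$, and $\tilde B=\hat B$ if $j=2$.

**Step 6: Hankel singular values.** Fix $\zeta_2,\dots,\zeta_{j-1}$ and put $\beta'=\beta\prod_{l\ge2}\|k_{\zeta_l}^2\|_{L^1}$. Apply (8) with $\phi_l=k_{\zeta_l}^2$ for $l\ge2$, and with $\phi_1=gh$ for polynomials $g,h$. Since $\|gh\|_{L^1}\le\|g\|_{L^2}\|h\|_{L^2}$, the scalar Hankel operator $[(\hat CA_0^{s+t}\tilde B)_{ab}]_{s,t\ge0}$ has norm at most $\beta'|y_a||u_b|$. Summing squares over $a,b$ shows that the system $(A_0,\tilde B,\hat C)$ has Hankel norm at most $\beta'$.

Let $(A_*,B_*,C_*)$ be a minimal balanced realization of this system. The trace of each of its Gramians is the sum of the Hankel singular values, which is at most $n\beta'$. Thus
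$$\int\|\hat CR'(\zeta)\tilde B\|_{\rm tr}\,d\zeta\le\int\|C_*(I-\zeta A_*)^{-1}\|_F\,\|(I-\zeta A_*)^{-1}B_*\|_F\,d\zeta\le n\beta',$$
by the Cauchy–Schwarz inequality and Parseval's identity. By (9), integrating $n\beta'$ over the other $j-2$ variables gives at most $n^{j-1}\beta$. Together with (10), this proves (7). ∎

### Proof of Theorem 4, Part 2

Only $\delta=\delta_1$ and $p=p_1$ are used. We bound scheduling gains on the time axis $\mathbb Z$, which also bounds them on $\mathbb N$. Put $\nabla=I-\lambda$ and
$$h_\eta(z)=\frac{\eta z}{1-(1-\eta)z},\qquad0<\eta<1 .$$
Then $h_\eta(1)=1$ and $|h_\eta|\le1$ on the circle. As $\eta\to0$, $h_\eta$ tends to zero uniformly on closed arcs not containing $1$. The impulse response of $\nabla h_\eta(\lambda)$ has $l_1$ norm $2\eta$.

**The case $j=1$.** Fix $N$, and let $T=2N^2+1$ and $\omega=e^{2\pi\mathrm i/T}$. For $1\le a,b\le N$, put $\chi_a=\omega^{Na}$, $\alpha_b=\omega^b$ and $\Phi_{ab}=e^{2\pi\mathrm iab/N}$. The $N^2$ ratios $\chi_a/\alpha_b$ are distinct. Define
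$$f^c(\Delta)=\sum_{a,b}\Phi_{ab}\,h_\eta(\bar\chi_a\Lambda)\,\delta\,h_\eta(\bar\alpha_b\Lambda).$$
Let $f$ be the sum of $f^c$ and the series with conjugate coefficients. Separating real and imaginary parts realizes $f$ in dimension at most $6N$. In what follows, $N$ is fixed and $\eta\to0$.

For unit signals $u,y$, put $v_b=h_\eta(\lambda)(\alpha_b^tu)$ and $w_a=h_\eta(\lambda)^*(\chi_a^ty)$. Then
$$|\langle y,f^c(\Delta(p))u\rangle|\le\sum_t\Big|\sum_{a,b}\Phi_{ab}(\chi_a/\alpha_b)^t\,\overline{w_a(t)}\,v_b(t)\Big|.\tag{11}$$
We have $\sum_b\|v_b\|^2\le\max_{|z|=1}\sum_b|h_\eta(\bar\alpha_bz)|^2=1+o(1)$, and likewise for $w$.

Since $\|\nabla v_b\|,\|\nabla w_a\|\le2\eta$, we may replace $v,w$ by signals which are constant on consecutive intervals of length $T$. The error is $o(1)$, uniformly in $u,y,p$. On each interval the sequences $(\chi_a/\alpha_b)^t$ are orthogonal. By the Cauchy–Schwarz inequality, the interval contributes at most $T|w||v|$ to (11). Summing over the intervals gives $\|f\|_{\mathbb P}\le2+o(1)$.

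Now take $\Lambda=\operatorname{diag}[\chi_1,\dots,\chi_N,\alpha_1,\dots,\alpha_N]$. Let $\delta$ have the unitary matrix $\bar\Phi/\sqrt N$ as its upper right block, and zeros elsewhere. Let $y$ and $u$ be the constant unit vectors on the first and second groups of coordinates, respectively. The kernel of $f$ at $(\chi_a,\alpha_b)$ tends to $\Phi_{ab}$, since $\chi_a\chi_{a'}\ne1$ makes the conjugate terms vanish in the limit. Hence
$$\langle y,f(\Delta)u\rangle\to N^{-3/2}\sum_{a,b}|\Phi_{ab}|^2=\sqrt N .$$
For small $\eta$, we get $\|f\|_{1,1}\ge\frac13\sqrt N\|f\|_{\mathbb P}$ and $f\ne0$. Take $N=\lfloor n/6\rfloor$.

**The case $j\ge2$.** For $0<\eta\le1$, consider the filter $g=\sum_{k=1}^Nh_{\eta2^{-k}}$, which has order $N$. We also write $g$ for $g(\lambda)$. It satisfies
$$g(1)=N,\qquad g(-1)<0,\qquad\|\nabla g\|_{l_1}\le2\eta,\qquad\|g^*-g\|\le16 .\tag{12}$$
To verify the last bound, let $a\le1/2$ and $s=|\sin t|>0$. Then
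$$|\operatorname{Im}h_a(e^{\mathrm it})|=\frac{as}{a^2+4(1-a)\sin^2(t/2)}\le2\min\{a/s,\,s/a\}.$$
The sum of the right-hand side over a dyadic sequence of values of $a$ is at most $8$.

With filters $g_1,\dots,g_{j-1}$ of this type, define
$$Y_1=\delta,\qquad Y_{l+1}=\delta\,g_l(-\Lambda)Y_l-Y_l\,g_l(\Lambda)\,\delta,\qquad f=h_{\eta_j}(-\Lambda)\,Y_j\,h_{\eta_j}(\Lambda).$$
The parameters $\eta_1,\dots,\eta_j$ will be chosen successively. The expression $f$ is a sum of $2^{j-1}$ cascades, each of dimension at most $3jN$.

Take $\Lambda=\operatorname{diag}[-1,1,\dots,1]$ in a basis $e_0,\dots,e_j$, and let $\delta e_l=e_{l-1}$, $\delta e_0=0$. Then $f(\Delta)e_j=\prod_l\big(g_l(-1)-g_l(1)\big)e_0$. By (12),
$$\|f\|_{1,1}\ge N^{j-1}.\tag{13}$$

It remains to bound the scheduling gain independently of $N$. Let $U$ be multiplication by $(-1)^t$. Since $U\lambda=-\lambda U$, we have $Y_l(\Delta(p))=UX_l$, where
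$$X_1=Up,\qquad X_{l+1}=p\,g_lX_l-X_l\,g_l\,p .$$
We claim that the parameters can be chosen so that, for some constants $C_l\ge1$,
$$\|X_l\|\le C_l,\qquad\|X_l\varphi-\varphi X_l\|\le C_l\|\nabla\varphi\|_\infty,\tag{14}$$
$$|\langle y,X_lv\rangle|\le17^{l-1}\|y\|\|v\|+C_l\,\mathcal E(y,v).\tag{15}$$
Here $\mathcal E(y,v)=\|\nabla y\|\|v\|+\|y\|\|\nabla v\|$. The bounds are to hold for all $|p|\le1$, all real $l_2$ signals $y,v$, and multiplication by any bounded sequence $\varphi$. The constant $C_l$ may depend on $N,\eta_1,\dots,\eta_{l-1}$.

For a filter $g$ with impulse response $(g_{[k]})$, put $m(g)=\sum_kk|g_{[k]}|<\infty$. Expanding the convolution gives
$$\|g\varphi-\varphi g\|\le m(g)\|\nabla\varphi\|_\infty,\qquad\|g(pv)-(gp)v\|\le m(g)\|\nabla v\|,\tag{16}$$
where $gp$ denotes the filtered sequence. The first inequality and the product rule for commutators give (14) for any choice of the parameters. Inequality (15) is clear for $l=1$.

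Suppose that (15) holds for $l$. Write $g=g_l$ and $\varphi=gp$, so that $\|\nabla\varphi\|_\infty\le2\eta_l$. In $\langle y,X_lg(pv)\rangle$, make three successive replacements:

- Replace $g(pv)$ by $\varphi v$. By (16), the error is at most $C_lm(g)\|y\|\|\nabla v\|$.
- Replace $X_l\varphi$ by $\varphi X_l$. By (14), the error is at most $2\eta_lC_l\|y\|\|v\|$.
- Replace $\varphi y$ by $g(py)$. By (16), the error is at most $C_lm(g)\|\nabla y\|\|v\|$.

The result is $\langle g(py),X_lv\rangle$. The other term of $\langle y,X_{l+1}v\rangle$ equals $\langle g^*(py),X_lv\rangle$ exactly. With $y'=(g^*-g)(py)$, we obtain
$$|\langle y,X_{l+1}v\rangle|\le|\langle y',X_lv\rangle|+2\eta_lC_l\|y\|\|v\|+C_lm(g)\,\mathcal E(y,v).$$
By (12), $\|y'\|\le16\|y\|$ and $\|\nabla y'\|\le4\eta_l\|y\|$. Applying (15) to $y'$ bounds the right-hand side by
$$(16\cdot17^{l-1}+6\eta_lC_l)\|y\|\|v\|+C_l(16+m(g))\,\mathcal E(y,v).$$
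The choice $\eta_l=1/(6C_l)$, with a large enough $C_{l+1}$, completes the induction.

Finally, $f(\Delta(p))=Uh_{\eta_j}X_jh_{\eta_j}$. With $\eta_j=1/(4C_j)$, inequality (15) gives $\|f\|_{\mathbb P}\le17^{j-1}+1$. Combining this with (13), for $N=\lfloor n/(3j2^{j-1})\rfloor$, proves the assertion. ∎

### Proof of Theorem 5

**1)** Let $f_j$ be the homogeneous terms of $\mathcal M_1-\mathcal M_2$. Cauchy's estimate and (4) give $\|f_j\|_{1,1}\le1$. The term $f_0$ is the transfer function for $p=0$, so $\|f_0\|_{1,1}\le\varepsilon$ by Lemma 1(b).

Fix $p\in\mathbb P^{\mathbb N}$. The series $\sum_js^jf_j(\Delta(p))$ has norm at most $\varepsilon$ for $s\in[-1,1]$. On $[-\frac12,\frac12]$, its tail beyond degree $m$ has norm at most $2^{-m}\le\varepsilon$. Its Taylor polynomial of degree $m$ is therefore bounded there by $2\varepsilon$.

By V. A. Markov's coefficient inequality [17], a real polynomial of degree at most $m$ which is bounded by $1$ on $[-1,1]$ has $j$th coefficient of modulus at most $m^j/j!$. Applying this after pairing with unit signals gives $\|f_j\|_{\mathbb P}\le2\varepsilon(2m)^j/j!$ for $1\le j\le k$. Theorem 4, together with $j^j/j!\le e^j$ and $4\pi e<35$, now yields
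$$\Xi:=\sum_{j=0}^k\|f_j\|_{1,1}\le\varepsilon+2\varepsilon\sum_{j=1}^k(35qm)^jn^{\nu_j}\le3(35qm)^kn^{\nu_k}\varepsilon .$$
For contractive $\Delta$, the function $\sum_{j>k}s^jf_j(\Delta)$ is bounded by $1+\Xi$ on the unit disc and vanishes to order $k+1$ at $0$. By the Schwarz lemma,
$$\|\mathcal M_1-\mathcal M_2\|_{1,\rho}\le\rho^{k+1}(1+\Xi)+\Xi\le\rho^{k+1}+2\Xi .$$

**2)** For $\varepsilon=n^{-a}$ and $a>\nu_k$, the second term in Part 1 tends to zero. For the lower bound, take the SISO model of Theorem 4 with $j=k+1$, scaled so that $\|\mathcal M\|_{1,1}=1$, and compare it with the zero model. Its scheduling gain is at most $n^{-\nu_{k+1}}/c_{k+1}$, which is below $n^{-a}$ for large $n$. By homogeneity, $\|\mathcal M\|_{1,\rho}=\rho^{k+1}$. ∎
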